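# Outliers Turn Variance into Bias, with Applications in Robust Optimal Transport and Minibatch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Optimal Transport (OT) is scaled to large datasets in two ways. One learns a critic and sample weights that persist throughout training. The other removes outliers inside each minibatch and averages over batches. We show that the second approach meets a barrier that is common to all of robust statistics. For every statistical model and every target in a Hilbert space, small *bias* at batch size $m$ under a $\gamma$ fraction of outliers implies equally small *total error* from $\tilde O(m/\gamma+1/\gamma^2)$ samples. Thus, for fixed $\gamma$, a single batch must be almost large enough to solve the whole learning problem. The leading term is optimal, including its logarithmic factor. For Gaussian generators in dimension $d$ and fixed small $\gamma$, we determine the best accuracy up to logarithms: it is $1+\sqrt{d/m}$ for averaged estimates, and $1+(d/m)^{1/4}$ for arbitrary minibatch losses. The dual form of robust OT has dimension-free accuracy with batch size one. No minibatch loss can match it unless its batch size is nearly linear in $d$.

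## 1 Introduction

Minibatch training relies on the fact that noise averages out. A batch of a hundred samples gives a very poor estimate of a gradient with a million coordinates. However, the estimate is unbiased, so many batches together give a good one. The batch size need not grow with the difficulty of the task.

It is natural to hope for the same when the data contain outliers. Balaji, Chellappa and Feizi [1] made robust OT trainable through a dual in which a critic and a weight function are learned alongside the generator. They reported that weights normalized within small batches performed poorly, and for domain adaptation they kept one weight per sample of the target dataset. Later methods dispense with the critic and solve a relaxed transport problem on each batch [11, 17]. Robust gradient estimators [20] can be applied batch by batch in the same way. These methods are simpler, since they remember nothing about the outliers. Can some method of this kind, given unlimited data, be as robust as one that sees the whole distribution?

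In this work, we show that outliers remove the advantage of averaging. An adversary can draw a moderate number of clean samples once, and use them as the outlier distribution. The sampling noise of these points is then shared by all batches, and becomes bias. We prove that no bounded statistic can avoid this effect, even one designed to detect repeated points. The result is an inequality, with constant one, between the worst-case squared bias of a minibatch statistic and the mean squared error of an explicit resampled version of it. It assumes nothing about the data distribution, and requires no smoothness or equivariance.

This inequality covers methods whose average output is meant to be accurate. A loss function could still have a good minimizer while its values and gradients are badly biased. We therefore prove a second lower bound, for arbitrary minibatch losses, in the Gaussian location model. Table 1 shows the resulting separation.

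| Method | Accuracy with unlimited data |
|---|---|
| Robust OT solved on each batch | no better than $\sqrt d$ until $m=e^{\Omega(d)}$ |
| Best averaged minibatch estimate | $\tilde\Theta(1+\sqrt{d/m})$ |
| Best minibatch loss | $\tilde\Theta(1+(d/m)^{1/4})$ |
| Robust OT dual of [1] | $O(1)$ at $m=1$ |

*Table 1: Learning $\mathcal N(\theta,I_d)$ with a fixed small outlier fraction. For a loss, accuracy is the distance beyond which every generator scores noticeably worse than the clean one. The upper bounds in the middle rows assume $m\gtrsim\log d$.*

## 2 Background on Robust Transport and Minibatches

The one-sided robust Wasserstein measure of [1] has the dual form

$$
\mathcal W^{rob}_{\rho}(P,G)=\min_{W\ge0}\ \max_{D\in \mathrm{Lip}_1}\ \mathbb E_P[W D]-\mathbb E_G[D]
\quad\text{s.t.}\quad \mathbb E_PW=1,\ \ \mathbb E_P(W-1)^2\le2\rho. \tag{1}
$$

Equivalently, it is the least Wasserstein distance from a feasible reweighting $WP$ to $G$. Each expectation in (1) involves one sample at a time. The optimization over $W$ and $D$ takes place outside the expectations, whereas a minibatch loss optimizes inside each batch and takes the expectation last. Statistical guarantees for related robust OT and adversarial estimators appear in [18, 12].

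Worst-case bias is a classical measure of robustness [14]. It is usually studied in the limit of infinite sample size, where influence functions show that smooth location estimators have bias at least of order $\gamma\sqrt d$ as $\gamma\to0$ [13]. For clean data, the limits of averaging and of the bias-variance trade-off are studied in [21, 8].

Three lines of work are closest to ours. Iverson et al. [15] show that accurate Gaussian mean estimators can be moved by order $\gamma+\sqrt{\gamma d/m}$ by editing a $\gamma$ fraction of a given sample. Such a displacement could average out over batches. We obtain this rate, up to logarithms, for the *expectation* under one fixed outlier distribution, as a special case of a theorem for all models. Blanc et al. [2] and Blanc and Valiant [3] use subsampling to compare adaptive and oblivious adversaries, and the idea of treating an empirical distribution as the contamination appears there. Their reductions concern the behavior of an algorithm on a single sample and have polynomial overhead. Canonne et al. [5] prove that robust mean testing at distance $b$ needs $\Omega(d\gamma^3/b^4)$ samples. This excludes a constant advantage on one batch. Our bound for losses has the same threshold up to logarithms, but it must also exclude very small advantages, since averaging amplifies them. To our knowledge, the general equivalence of bias and risk below is new.

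## 3 Robustness from Minibatches

We first fix the outlier model and examine the most direct minibatch method. We then state our general inequality, and finally turn to arbitrary losses. All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants.

**Outlier Model:** For a distribution $P$ on a standard Borel space $\mathcal X$ and $\gamma\le1/2$, let

$$\mathcal C_\gamma(P)=\{(1-\gamma)P+\gamma Q:\ Q\text{ is any distribution}\}.$$

One $P'\in\mathcal C_\gamma(P)$ is fixed in advance, and every batch consists of $m$ independent draws from it. A *minibatch statistic* is a measurable map $T:\mathcal X^m\to H$, where $H$ is a separable Hilbert space. Averaging it over infinitely many batches gives

$$\bar T(P')=\mathbb E_{X_1,\dots,X_m\sim P'}\,T(X_1,\dots,X_m).$$

Internal randomness, such as a batch of generated samples, is averaged into $T$. We write $G_\theta=\mathcal N(\theta,I_d)$. The Wasserstein distance between $G_\theta$ and $G_{\theta'}$ is $\|\theta-\theta'\|$.

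### 3.1 Minibatch Robust Optimal Transport

The simplest way to avoid training a critic is to solve (1) exactly between $m$ real and $m$ generated samples. Let $\mathcal L^{OT}(\theta)$ be the expected value when the generator is $G_\theta$.

**Proposition 1.** *Let the data distribution be $(1-\gamma)G_0+\gamma\delta_z$ with $\|z\|^2=d/2$. If $\log(2m)\le c\gamma^4d$, then $\mathcal L^{OT}(\gamma z)<\mathcal L^{OT}(0)$ for every $\rho\ge0$.*

So the loss prefers the contaminated mean, at distance $\gamma\sqrt{d/2}$, to the clean generator. These outliers are cheaper to transport than clean samples, so the relaxation favors them. Related false minima on clean data were observed in [22]. The question is whether a better minibatch method exists.

### 3.2 Our Inequality

**Theorem 1.** *Let $m\ge1$, let $\gamma,\delta\in(0,1/2]$, and put $L=\log\frac{m}{\gamma\delta}$. There are an integer*

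$$N=N(m,\gamma,\delta)\le C\left(\frac{mL}{\gamma}+\frac{L^3}{\gamma^2}\right)$$

*and random indices $I_1,\dots,I_m\in\{1,\dots,N\}$, whose joint law depends only on $(m,\gamma,\delta)$, with the following property. For a minibatch statistic $T$, define*

$$T^*(x_1,\dots,x_N)=\mathbb E_I\,T(x_{I_1},\dots,x_{I_m}).$$

*Then, for every distribution $P$ and every $u\in H$ with $\sup\|T-u\|\le\sigma$,*

$$
\mathbb E_{X_1,\dots,X_N\sim P}\|T^*(X_1,\dots,X_N)-u\|^2\ \le\ \sup_{P'\in\mathcal C_\gamma(P)}\|\bar T(P')-u\|^2+\delta\sigma^2. \tag{2}
$$

The estimator $T^*$ is a form of bagging [4]. The left side of (2) includes its full variance, while the right side involves only the bias of $T$ and an arbitrarily small remainder. If the bias is $b$, ordinary averaging may need $\sigma^2/b^2$ batches to reach error $O(b)$. In Theorem 1 this ratio enters only through its logarithm.

To state the minimax consequence, take any model $\mathcal P$ and any target $\theta:\mathcal P\to H$ with $\|\theta(P)\|\le\sigma$. Define

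$$
\mathrm{Bias}_m(\gamma)=\inf_T\sup_{P,P'}\|\bar T(P')-\theta(P)\|,\qquad
\mathrm{Risk}_m(\gamma)=\inf_T\sup_{P,P'}\big(\mathbb E_{P'}\|T-\theta(P)\|^2\big)^{1/2}.
$$

Here $P\in\mathcal P$, $P'\in\mathcal C_\gamma(P)$, and $T$ ranges over $m$-sample statistics with $\|T\|\le\sigma$.

**Corollary 1.** *For every model and target, with $N=N(m,\gamma/2,\delta)$,*

$$\mathrm{Risk}_N(\gamma/2)^2-4\delta\sigma^2\ \le\ \mathrm{Bias}_m(\gamma)^2\ \le\ \mathrm{Risk}_m(\gamma)^2. \tag{3}$$

Hence every sample complexity lower bound in a Hilbert norm, even one for clean data, yields a lower bound on the batch size under contamination.

**Assumptions and tightness:** Boundedness can be replaced by a second moment bound. If $\mathbb E_{P'}\|T\|^2\le V$ for all relevant $P'$, projecting $T$ onto the ball of radius $V/b$ changes its mean by at most $b$. Some restriction on the norm is necessary. In total variation, the empirical measure of one sample has bias at most $\gamma$, although learning a distribution on a large alphabet takes arbitrarily many samples. Finally, the term $mL/\gamma$ cannot be improved by more than a constant factor (Proposition 4 in the Appendix).

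### 3.3 Can any minibatch loss handle outliers?

Let $\ell(\theta;x_1,\dots,x_m)$ be a measurable loss for the generator $G_\theta$, and let $\mathcal L_P(\theta)$ be its expectation over batches from $P$. We assume only that

$$|\ell(\theta;x_1,\dots,x_m)|\le1+\sum_i\|x_i-\theta\|^2. \tag{4}$$

After division by $Cd$, this covers balanced, partial and unbalanced minibatch OT with linear or quadratic cost. It also covers every loss bounded by one, including those that train a fresh discriminator on each batch.

**Theorem 2.** *Let $d\ge C$, let $\gamma,\tau\in(0,1/2]$, and let $\ell$ satisfy (4). Put*

$$b=\frac{c\,\gamma}{\log(md/\tau)}\left(\frac d{1+\gamma m}\right)^{1/4}.$$

*(a) There are $\theta^*$ and $P\in\mathcal C_\gamma(G_{\theta^*})$ such that*

$$\inf_{\|\theta-\theta^*\|\ge b}\mathcal L_P(\theta)\le\mathcal L_P(\theta^*)+\tau.$$

*(b) Suppose that $\ell$ is unchanged when the same Euclidean isometry is applied to $\theta$ and to the batch. Then (a) holds with $\inf_\theta\mathcal L_P(\theta)$ in place of $\mathcal L_P(\theta^*)$.*

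The margin $\tau$ can be any inverse polynomial at only logarithmic cost. The outliers in the proof are clean samples with additive noise. For fixed $\gamma$, the next result matches Theorem 2 up to logarithms, since accuracy better than $\gamma/2$ is impossible at any batch size.

**Proposition 2.** *For $\gamma\le1/8$ and $m\ge C$, there is an isometry-invariant loss with values in $\{0,1\}$ such that every $P\in\mathcal C_\gamma(G_{\theta^*})$ satisfies $\mathcal L_P(\theta^*)\le1/4$, and $\mathcal L_P(\theta)\ge3/4$ whenever $\|\theta-\theta^*\|\ge C(1+(d/m)^{1/4})$.*

## 4 Applications

### 4.1 Generative modeling

Suppose that we fit a generator robustly on each batch, or on each machine, and average the parameters.

**Corollary 2.** *Consider the model $\{G_\theta:\|\theta\|\le\sqrt d\}$, with $\sigma\ge C\sqrt d$ and $\gamma\le1/8$. With $L=\log(m\sigma/\gamma)$,*

$$\mathrm{Bias}_m(\gamma)\ge c\left(\gamma+\min\left\{\sqrt{\frac{\gamma d}{mL}},\ \frac{\gamma\sqrt d}{L^{3/2}}\right\}\right).$$

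*If $\gamma m\ge C\log(d/\gamma)$, then $\mathrm{Bias}_m(\gamma)\le C\big(\gamma\sqrt{\log(1/\gamma)}+\sqrt{\gamma d/m}\big)$.*

In high dimension, the population accuracy $\tilde O(\gamma)$ therefore requires batches of size $\tilde\Theta(d/\gamma)$. Richer generators need larger batches. For example, estimating a well-conditioned Gaussian covariance to constant Frobenius error takes order $d^2$ clean samples. For fixed $\gamma$ and polynomial $\sigma$, (3) shows that constant bias then requires $m=\tilde\Omega(d^2)$.

The dual (1) escapes both of our lower bounds.

**Proposition 3.** *Let $\gamma\le1/100$, $\rho=\gamma/(2(1-\gamma))$ and $P\in\mathcal C_\gamma(G_{\theta^*})$. Then $\mathcal W^{rob}_\rho(P,G_{\theta^*})=0$, and $\mathcal W^{rob}_\rho(P,G_\theta)\ge\sqrt\gamma$ whenever $\|\theta-\theta^*\|\ge5\sqrt\gamma$. This remains true when the critics are restricted to clipped affine functions.*

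The choice of $\rho$ and the first assertion come from [1]. By Theorem 2, a minibatch loss with the same accuracy needs $m=\tilde\Omega(d)$ for fixed $\gamma$, even if its margin is only inverse polynomial.

### 4.2 Stochastic gradient training

Let $\Theta\subset H$ be closed and convex, with diameter at most $\sigma$, and suppose it contains all targets $\theta(P)$. Let $U(\theta;x_1,\dots,x_m)\in\Theta$ be any update rule, such as a projected robust gradient step. Convergence proofs typically show that the update contracts towards the clean optimum. We assume this only for its *mean* $\bar U$.

**Corollary 3.** *Let $\kappa\ge1$ and $0<b\le\sigma/2$. Suppose that, for all $\theta\in\Theta$, $P\in\mathcal P$ and $P'\in\mathcal C_\gamma(P)$,*

$$\|\bar U(\theta;P')-\theta(P)\|^2\le(1-1/\kappa)\|\theta-\theta(P)\|^2+b^2/\kappa.$$

*Then $\theta(P)$ can be estimated with mean squared error at most $3b^2$ from*

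$$\lceil2\kappa\log(\sigma/b)\rceil\cdot N\big(m,\gamma,b^2/(\kappa\sigma^2)\big)$$

*clean samples.*

On clean data, a rule can satisfy this hypothesis with $m=\kappa=1$ in any dimension, for example when estimating a bounded mean. With outliers, $\kappa(m/\gamma+1/\gamma^2)$ must reach the sample complexity of the entire task, up to logarithms.

## 5 Conclusion

We showed that, under contamination, controlling the bias of a minibatch statistic is essentially as hard as controlling its total error. For Gaussian generators we also determined the power of arbitrary minibatch losses. Persistent weights and critics avoid these limits because they carry information about the outliers from one batch to the next.

Our bound for losses is matched only for fixed $\gamma$. Also, Proposition 3 concerns the value of the saddle problem, and does not establish convergence of adversarial training. Efficient streaming estimators with persistent filters are given in [9].

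## 6 Broader Impact

This work is theoretical. It shows that a defense which cleans each batch separately can retain a systematic error however long it is trained, and that repeated genuine samples suffice to cause such an error. This could inform poisoning attacks. It also points to the remedy, which is to filter using information from across the dataset.

## A Proofs

### From bias to risk (Theorem 1)

We generate one random batch in two ways: by sampling from a randomly contaminated distribution, and by resampling a finite clean dataset. We then interpolate between the two. The adversary plants so few points that some repeat within a batch, and $T$ may treat these specially. The first lemma limits what this can achieve. It is a damped version of M. Riesz's interpolation formula, and plays a role similar to the smoothed extrapolation in [19].

Let $q_\lambda(j)=e^{-\lambda}\lambda^j/j!$.

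**Lemma 1.** *For $\omega\ge6$, there are finitely many $\lambda_l\in[2/\omega^2,\omega^2]$ and nonzero reals $h_l$ such that*

$$\sum_l|h_l|\sqrt{\lambda_l}\le\omega,\qquad \sum_{j\ge1}\Big|\mathbf 1\{j=1\}-\sum_lh_lq_{\lambda_l}(j)\Big|\le2e^{-\omega^2/12}.$$

**Proof:** For $l\ge0$ put

$$s_l=\frac{(l+1/2)\pi}{\omega},\qquad\lambda_l=s_l^2,\qquad h_l=\frac{2(-1)^le^{-s_l^2}}{\omega s_l^3}.$$

Then $\lambda_l\ge2/\omega^2$ and $\sum_l|h_l|s_l\le(2/\omega)\sum_ls_l^{-2}=\omega$.

Given real numbers $g(j)\in[-1,1]$, let $f(\lambda)=\sum_{j\ge1}g(j)q_\lambda(j)$. This function is entire, with $f(0)=0$ and $f'(0)=g(1)$. Also $|f(s^2)|\le e^{|s|^2-\mathrm{Re}(s^2)}=e^{2(\mathrm{Im}\,s)^2}$. Consider

$$\psi(s)=\frac{f(s^2)e^{-s^2}}{s^3\cos\omega s}.$$

Its residue is $g(1)$ at $0$, and $-h_lf(\lambda_l)/2$ at each of $\pm s_l$. On the lines $\mathrm{Im}\,s=\pm\omega/6$ we have $|s|\ge1$ and $|\cos\omega s|\ge e^{\omega^2/6}/3$. Hence $|\psi(s)|\le3e^{-\omega^2/12}e^{-(\mathrm{Re}\,s)^2}$ there.

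Integrate around rectangles bounded by these lines, with vertical sides at multiples of $\pi/\omega$. On the vertical sides $|\cos\omega s|\ge1$, so their contribution vanishes in the limit. The residue theorem gives

$$\Big|g(1)-\sum_{l\ge0}h_lf(\lambda_l)\Big|\le\frac3{\sqrt\pi}e^{-\omega^2/12}.$$

Discard the terms with $s_l>\omega$. Since $|f(\lambda_l)|\le1$, this costs at most $e^{-\omega^2}$. Taking the supremum over $g$ proves the lemma. ∎

**Proof of Theorem 1:** Translate and rescale so that $u=0$ and $\sigma=1$. Let $b=\sup_{P'\in\mathcal C_\gamma(P)}\|\bar T(P')\|$.

*Step 1: the resampling rule.* Take $\omega^2=C_1L$ for a large constant $C_1$. Apply Lemma 1, write $q_l=q_{\lambda_l}$, and set

$$n=2m+\frac{\omega^4}\gamma,\qquad n_l=\frac{\gamma n|h_l|}{4\omega\sqrt{\lambda_l}},\qquad M=\frac{9\omega^2n}\gamma,\qquad N=\lceil3M\rceil.$$

This $N$ has the claimed size. Lemma 1 gives

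$$\sum_ln_l\lambda_l\le\frac{\gamma n}4,\qquad
\sum_l\frac{(nh_l+n_l)^2}{n_l}\le\frac{8\omega^2n}{\gamma}+\frac{\gamma n\omega^2}4\le M. \tag{5}$$

Define a distribution $q_*$ on the nonnegative integers by

$$Mq_*(j)=n\mathbf 1\{j=1\}+\sum_ln_lq_l(j)\qquad(j\ge1), \tag{6}$$

with the remaining mass at zero. This is possible because the right side sums to at most $3n/2\le M$.

Draw $K\sim\mathrm{Poi}(M)$. Form a multiset containing each index $i\le K$ an independent $q_*$-distributed number of times. Draw $I_1,\dots,I_m$ from this multiset without replacement. If $K>N$, or if the multiset has fewer than $m$ items, call the draw *bad* and use $(1,\dots,m)$ instead. The number of indices that occur exactly once is Poisson with mean at least $n\ge2m$. Poisson tail bounds therefore give

$$\Pr(\text{bad})\le e^{-M}+e^{-n/8}. \tag{7}$$

*Step 2: a quadratic inequality.* Let $g(j)\in H$ satisfy $\|g(j)\|\le2$, and write $qg=\sum_{j\ge1}q(j)g(j)$. Put $V=Mq_*g$ and $V_0=\sum_l(nh_l+n_l)q_lg$. By (6) and Lemma 1, $\|V\|\le3n$ and $\|V-V_0\|\le4ne^{-\omega^2/12}$. By (5) and Cauchy–Schwarz, $\|V_0\|^2\le M\sum_ln_l\|q_lg\|^2$. Since $\|V\|^2\le\|V_0\|^2+2\|V\|\|V-V_0\|$ and $M\ge24n$, we obtain

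$$M\|q_*g\|^2-\sum_ln_l\|q_lg\|^2\le ne^{-\omega^2/12}. \tag{8}$$

*Step 3: interpolation.* For a finite multiset $S\subset\mathcal X$, let $F(S)$ be the average of $T$ over ordered selections of $m$ items without replacement. Set $F(S)=0$ if $|S|<m$. Thus $\|F\|\le1$.

A *source* is a pair $(x,q)$. It emits a $q$-distributed number of copies of $x$, independently of everything else. For $t\in[0,1]$, take $\mathrm{Poi}(tM)$ sources with law $q_*$ and, for each $l$, $\mathrm{Poi}((1-t)n_l)$ sources with law $q_l$. All these counts are independent, and the locations are independent draws from $P$. Let $\mathcal V$ be the list of sources, without their emitted counts. Let $S$ consist of all emitted copies together with $\mathrm{Poi}((1-t)n)$ fresh samples from $P$. Define

$$\Phi(t)=\mathbb E\big\|\mathbb E[F(S)\mid\mathcal V]\big\|^2=\mathbb E\langle F(S),F(S')\rangle,$$

where $S$ and $S'$ are conditionally independent copies given $\mathcal V$.

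The pair $(S,S')$ is generated by a Poisson process of triples $(x,j,j')$. Each triple adds $j$ copies of $x$ to $S$ and $j'$ copies to $S'$. The intensity is $P\otimes J_t$, where

$$J_t=tM\,q_*\otimes q_*+(1-t)\Big(\sum_ln_l\,q_l\otimes q_l+n\delta_{(1,0)}+n\delta_{(0,1)}\Big).$$

By (6), each row and each column of $\dot J=J_1-J_0$ with positive index sums to zero.

We use the following perturbation formula [16, Chapter 19]. If $\Pi_t$ is a Poisson process with finite intensity $\nu_t=\nu_0+t\dot\nu$, and $\Psi$ is bounded and measurable, then

$$\frac d{dt}\mathbb E\Psi(\Pi_t)=\int\mathbb E[\Psi(\Pi_t+\delta_z)-\Psi(\Pi_t)]\,\dot\nu(dz).$$

Let $X\sim P$ be independent of everything else. Put $D_j=F(S+j\delta_X)-F(S)$, and define $D'_j$ from $S'$ in the same way. Then

$$\Phi'(t)=\sum_{j,j'\ge0}\dot J(j,j')\,\mathbb E\big[\langle D_j,D'_{j'}\rangle+\langle D_j,F(S')\rangle+\langle F(S),D'_{j'}\rangle\big].$$

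The last two terms vanish after summation, because $D_0=D'_0=0$ and the other row and column sums are zero. Given $(X,\mathcal V)$, the vectors $D_j$ and $D'_{j'}$ are independent. Their conditional means are $g(j)$ and $g(j')$, where $g(j)=\mathbb E[D_j\mid X,\mathcal V]$. Hence (8) gives

$$\Phi'(t)=\mathbb E\Big[M\|q_*g\|^2-\sum_ln_l\|q_lg\|^2\Big]\le ne^{-\omega^2/12}. \tag{9}$$

*Step 4: the endpoint $t=0$.* Let the sources have locations $x_i$ and Poisson means $\lambda^{(i)}$, and put $\Lambda=\sum_i\lambda^{(i)}$. Given $\mathcal V$, the multiset $S$ consists of $\mathrm{Poi}(n+\Lambda)$ independent samples from

$$P'=\frac{nP+\sum_i\lambda^{(i)}\delta_{x_i}}{n+\Lambda}.$$

So $\mathbb E[F(S)\mid\mathcal V]=\Pr(|S|\ge m\mid\mathcal V)\,\bar T(P')$. If $\Lambda\le\gamma n$, then $P'\in\mathcal C_\gamma(P)$. Using $\lambda_l\le\omega^2$ and (5),

$$\mathbb Ee^{\Lambda/\omega^2}=\exp\Big(\sum_ln_l(e^{\lambda_l/\omega^2}-1)\Big)\le e^{\gamma n/(2\omega^2)}.$$

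Markov's inequality now gives $\Phi(0)\le b^2+e^{-\gamma n/(2\omega^2)}$.

*Step 5: the endpoint $t=1$.* Take the source locations to be the first $K$ terms of an infinite i.i.d. sequence $\mathbf X$. By Jensen's inequality, $\mathbb E\|\mathbb E[F(S)\mid\mathbf X]\|^2\le\Phi(1)$. The bad event is independent of $\mathbf X$, so

$$\|T^*-\mathbb E[F(S)\mid\mathbf X]\|\le2\Pr(\text{bad}).$$

Both vectors have norm at most one. Combining this with (7), (9) and Step 4,

$$\mathbb E\|T^*\|^2\le b^2+ne^{-\omega^2/12}+e^{-\gamma n/(2\omega^2)}+4e^{-M}+4e^{-n/8}\le b^2+(n+9)e^{-\omega^2/12}.$$

Finally, $n+9\le12m\omega^4/\gamma$, so the last term is at most $\delta$ when $C_1$ is large enough. ∎

### Consequences (Corollaries 1–3)

**Proof of Corollary 1:** The upper bound is Jensen's inequality. For the lower bound, let $P_1\in\mathcal C_{\gamma/2}(P)$. Then $\mathcal C_{\gamma/2}(P_1)\subset\mathcal C_\gamma(P)$. Apply Theorem 1 to $P_1$ with $u=\theta(P)$, using $\|T-u\|\le2\sigma$. The estimator $T^*$ does not depend on $P$ or $P_1$, and $\|T^*\|\le\sigma$. ∎

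**Proof of the lower bound in Corollary 2:** Two unit-covariance Gaussians whose means are $\gamma$ apart have total variation distance at most $\gamma$. Their contamination neighborhoods intersect, so $\mathrm{Bias}_m(\gamma)\ge\gamma/2$.

The uniform prior on $\{\pm N^{-1/2}\}^d$ gives $\mathrm{Risk}_N(0)^2\ge cd/N$, since each sign is observed with signal-to-noise ratio one. Apply (3) with $\delta=\gamma^2/(16\sigma^2)$. Then $4\delta\sigma^2\le\mathrm{Bias}_m(\gamma)^2$, and so $2\,\mathrm{Bias}_m(\gamma)^2\ge cd/N$. Substituting the bound on $N$ proves the claim. The upper bound is proved in Appendix C. ∎

**Proof of Corollary 3:** Iterate $\theta_{t+1}=U(\theta_t;\cdot)^*$, using $N$ fresh samples at each step and $\delta=b^2/(\kappa\sigma^2)$. The iterates remain in $\Theta$ by convexity. Let $e_t=\mathbb E\|\theta_t-\theta(P)\|^2$. Theorem 1, applied conditionally on $\theta_t$, gives $e_{t+1}\le(1-1/\kappa)e_t+2b^2/\kappa$. Hence $e_t\le e^{-t/\kappa}\sigma^2+2b^2$. ∎

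### Arbitrary losses (Theorem 2)

We match moments along a hidden direction, as in [10]. Moment matching is used against non-adaptive queries in [6]. Here two contaminated distributions match each other, and we control whole batches by replacing one sample at a time.

**Lemma 2.** *Let $R>0$, let $k\ge1$ be an integer, and put $\beta=\gamma R/(2k)$. There are $\mu_0\in\mathcal C_\gamma(\delta_0)$ and $\mu_1\in\mathcal C_\gamma(\delta_\beta)$, supported on $[-R,R]$, whose first $k$ moments agree.*

**Proof:** For a polynomial $p$ of degree at most $k$, Bernstein's inequality on $[-R,R]$ states that $|p'(y)|\le k\|p\|_\infty/\sqrt{R^2-y^2}$. So the functional $p\mapsto(1-\gamma)(p(\beta)-p(0))$ has norm at most $\gamma$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\zeta_+-\zeta_-$ on $[-R,R]$ of total variation norm at most $\gamma$. It vanishes on constants, so $\zeta_+$ and $\zeta_-$ have a common mass $w\le\gamma/2$. Take

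$$\mu_0=(1-\gamma)\delta_0+\zeta_++(\gamma-w)\delta_0,\qquad\mu_1=(1-\gamma)\delta_\beta+\zeta_-+(\gamma-w)\delta_0.\qquad∎$$

From now on, let $R^4=d/(1024(1+\gamma m))$. Let $A$ be a $d\times2$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $Z\sim G_0$.

**Lemma 3.** *Let $\nu_0,\nu_1$ be distributions on the disc of radius $2R$ in $\mathbb R^2$. Suppose that their moments agree up to degree $k$, and that $\int\|y\|^2d\nu_i\le5\gamma R^2$. Let $P_{i,A}$ be the law of $Z+Ay$ given $A$, where $y\sim\nu_i$. If $|f(x_1,\dots,x_m)|\le1+\sum_j\|x_j\|^2$, then*

$$\mathbb E_A\Big|\int f\,d(P_{0,A}^m-P_{1,A}^m)\Big|\le\xi:=Cm^{3/2}d\,2^{-k/4}.$$

**Proof:** Let $h(A)$ be the sign of the integral, and let $\Gamma=\mathbb E_A[h(A)(P_{0,A}^m-P_{1,A}^m)]$. Since $|\Gamma|\le\mathbb E_A[P_{0,A}^m+P_{1,A}^m]$, we have $\int f^2d|\Gamma|\le Cm^2d^2$. By Cauchy–Schwarz, it suffices to show that $\|\Gamma\|_1\le4m2^{-k/2}$.

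Telescope the difference of products into $m$ terms, each of which changes the law of one sample. In one such term, reveal the other $m-1$ samples $X_j$ and their latent variables $y_j$. Call this information $\mathcal D$. The norm of the term is at most

$$\eta:=\mathbb E_{\mathcal D}\big\|\mathbb E[h(A)(P_{0,A}-P_{1,A})\mid\mathcal D]\big\|_1.$$

Let $A,A'$ be independent draws from the posterior given $\mathcal D$. The likelihood ratios of $G_a$ and $G_{a'}$ with respect to $G_0$ have inner product $e^{\langle a,a'\rangle}$ in $L^2(G_0)$. Bounding the $L^1$ norm by the $L^2$ norm gives

$$\eta^2\le\mathbb E\Big|\iint e^{\langle Ay,A'y'\rangle}\,d(\nu_0-\nu_1)(y)\,d(\nu_0-\nu_1)(y')\Big|.$$

Taylor terms of degree at most $k$ integrate to zero. The remainder of $e^z$ is at most $2^{-k}e^{2|z|}$ in absolute value. Therefore, with $t=8R^2\le\sqrt d/4$,

$$\eta^2\le4\cdot2^{-k}\sup_{\|e\|=\|e'\|=1}\mathbb Ee^{t|\langle Ae,A'e'\rangle|}. \tag{10}$$

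Now condition only on the $y_j$, and put $\Sigma=\sum_jy_jy_j^\top$. Each row of $A$ has prior covariance $I/d$ and posterior covariance $(dI+\Sigma)^{-1}$. So corresponding rows of $A$ and $A'$ are jointly Gaussian, with cross-covariance $d^{-1}\Sigma(dI+\Sigma)^{-1}$, and different pairs of rows are independent. The coordinates of $Ae$ and $A'e'$ thus have variance $1/d$ and a correlation $r$ with $|r|\le\operatorname{tr}\Sigma/d$. For $s=\pm t$,

$$\mathbb E\big[e^{s\langle Ae,A'e'\rangle}\mid(y_j)\big]=\Big[\Big(1-\frac{s(1+r)}d\Big)\Big(1+\frac{s(1-r)}d\Big)\Big]^{-d/2}\le e^{t|r|+2t^2/d}.$$

Here we used $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. We have $2t^2/d\le1/8$. Also $t\|y_j\|^2/d\le1$, so independence of the $y_j$ gives

$$\mathbb Ee^{t\operatorname{tr}\Sigma/d}\le e^{80\gamma mR^4/d}\le e^{0.08}.$$

The expectation in (10) is therefore at most $2e^{0.21}<4$. Hence $\eta\le4\cdot2^{-k/2}$, as required. ∎

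**Proof of Theorem 2:** Take $k=\lceil C_2\log(md/\tau)\rceil\ge3$ for a large constant $C_2$. Take $\mu_0,\mu_1,\beta$ from Lemma 2. We prove both claims with radius $\beta/4$, which is at least $b$ when $c$ is small.

Put $v=Ae_1$. For $a\in\mathbb R^d$, let $P_i$ be the law of $a+Z+yv$ with $y\sim\mu_i$. Then $P_0\in\mathcal C_\gamma(G_a)$ and $P_1\in\mathcal C_\gamma(G_{a+\beta v})$. Write $\mathcal L_i=\mathcal L_{P_i}$ and

$$\Delta(a,A,\theta)=|\mathcal L_0(\theta)-\mathcal L_1(\theta)|.$$

For $s\in\mathbb R^2$ with $\|s\|\le5\beta$, the laws of $ye_1-s$ satisfy the hypotheses of Lemma 3. Indeed, this vector always has norm at most $2R$, and it has norm at most $6\beta\le\gamma R$ with probability at least $1-\gamma$. Apply the lemma to $f(x)=\ell(\theta;\theta+x_1,\dots,\theta+x_m)$. For every fixed $\theta$ and every such $s$, we get

$$\mathbb E_A\,\Delta(\theta-As,A,\theta)\le\xi. \tag{11}$$

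Call $A$ *regular* if both its singular values lie in $[1/2,2]$. For $d\ge C$, this has probability at least $1/2$.

*(a)* Draw $a\sim\mathcal N(0,\varsigma^2I)$ independently of $A$. As $\varsigma\to\infty$, the laws of $(a,A)$ and $(a+\beta v,A)$ approach each other in total variation. Using (11) with $s=0$ and $s=\beta e_1$, for large $\varsigma$ we have

$$\mathbb E\big[\min\{1,\Delta(a,A,a)\}+\min\{1,\Delta(a,A,a+\beta v)\}\big]\le3\xi<\tau/2.$$

So both differences are below $\tau$ for some $a$ and some regular $A$. For this choice,

$$[\mathcal L_0(a+\beta v)-\mathcal L_0(a)]+[\mathcal L_1(a)-\mathcal L_1(a+\beta v)]\le2\tau.$$

One bracket is at most $\tau$, and $\|\beta v\|\ge\beta/2$. This proves (a).

*(b)* Take $a=0$. By translation invariance, (11) becomes $\mathbb E_A\Delta(0,A,As)\le\xi$. Moreover, $\mathcal L_i(\theta)=\mathbb E\,\ell(0;(Z_j+y_jv-\theta)_{j\le m})$. Differentiating the Gaussian density and using (4) shows that, for regular $A$, this function is $Cm^{3/2}d$-Lipschitz on $\|\theta\|\le10\beta$.

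Cover the disc $\|s\|\le5\beta$ by a net of mesh $c\tau/(m^{3/2}d)$. It has at most $(md/\tau)^C$ points. For large $C_2$, Markov's inequality and a union bound give a regular $A$ with $\Delta(0,A,As)\le\tau/2$ on the net, and hence $\Delta(0,A,As)\le\tau$ on the whole disc.

Thus $|\mathcal L_0-\mathcal L_1|\le\tau$ on a disc of radius $5\beta/2$ in a plane containing $v$. Both functions are invariant under orthogonal maps that fix $v$. So the bound holds on the whole ball of that radius in $\mathbb R^d$. This ball contains the disjoint open balls $B_0,B_1$ of radius $\beta/4$ around $0$ and $\beta v$. Therefore

$$\Big[\inf_{B_1}\mathcal L_0-\inf_{B_0}\mathcal L_0\Big]+\Big[\inf_{B_0}\mathcal L_1-\inf_{B_1}\mathcal L_1\Big]\le2\tau.$$

For some $i$, the infimum of $\mathcal L_i$ outside $B_i$ is then at most $\inf_{B_i}\mathcal L_i+\tau$. It is consequently within $\tau$ of the global infimum. ∎

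## B Minibatch and Dual Forms of Robust OT

**Proof of Proposition 1:** Let $\theta\in\{0,\gamma z\}$. The root mean square distance from a generated sample to a clean sample is $a_\theta=\sqrt{2d+\|\theta\|^2}$. To an outlier it is $o_\theta=\sqrt{d+\|\theta-z\|^2}<a_\theta$. By Gaussian concentration, the largest deviation of the $m^2$ distances from these values has expectation at most $C\sqrt{\log(2m)}$. Replacing the costs by $a_\theta$ and $o_\theta$ changes the expected optimum by at most this amount.

With the replaced costs, the optimum is $(1-w)a_\theta+wo_\theta$, where $w$ is the largest feasible total weight on the outliers. This weight does not depend on $\theta$. Uniform weights are feasible, so $\mathbb Ew\ge\gamma$. Direct computation gives $o_0-o_{\gamma z}\ge0.3\gamma\sqrt d$ and $a_{\gamma z}-a_0\le0.18\gamma^2\sqrt d$. Hence

$$\mathcal L^{OT}(0)-\mathcal L^{OT}(\gamma z)\ge0.12\gamma^2\sqrt d-C\sqrt{\log(2m)}>0.\qquad∎$$

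**Proof of Proposition 3:** The weight $W=dG_{\theta^*}/dP$ is at most $1/(1-\gamma)$. So $\mathbb E_P(W-1)^2\le2\rho$, and the value at $\theta^*$ is zero.

For $\|\theta-\theta^*\|\ge5\sqrt\gamma$, let $e$ be the unit vector along $\theta^*-\theta$. Let $D(x)$ be $\langle e,x-\theta\rangle$ clipped to $[-1,1]$. Then $\mathbb E_{G_\theta}D=0$. The mean of a clipped $\mathcal N(r,1)$ variable increases with $r$, with derivative at least $0.47$ on $[0,1]$. So $\mathbb E_{G_{\theta^*}}D\ge2.35\sqrt\gamma$. For every feasible $W$,

$$\mathbb E_P[WD]\ge\mathbb E_PD-\sqrt{2\rho}\ge2.35\sqrt\gamma-2\gamma-\sqrt{2\rho}\ge\sqrt\gamma.\qquad∎$$

## C Tightness of the Bounds

### The sample size in Theorem 1

**Proposition 4.** *Let $\gamma\le c$, and let $k$ be odd with $\log(m/\gamma)\le k\le m/4$. There is a model with $\sigma=C^k$ such that $\mathrm{Bias}_m(\gamma)\le1/8$ and $\mathrm{Risk}_S(0)\ge1/4$ for some $S\ge cmk/\gamma$.*

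With $\delta=1/(256\sigma^2)$ we have $L=\Theta(k)$, and the left inequality of (3) fails at sample size $S$. So order $mL/\gamma$ samples are necessary. The construction uses the Chebyshev method of [23].

**Proof:** Let $S\ge4mk$ be even. Split an alphabet of size $S$ into pairs. A distribution in the model chooses one symbol from each pair and gives it mass $2/S$. The target is $\theta(P)=\sqrt S\,(P(x))_x\in\mathbb R^S$. With $S$ samples, each pair is unseen with probability $(1-2/S)^S\ge1/16$. Under the uniform prior, an unseen pair contributes $2/S$ to the Bayes risk. Hence $\mathrm{Risk}_S(0)^2\ge1/16$.

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and put $\alpha=4k/m$ and $h=\lceil m/2\rceil$. Define the polynomial

$$p(u)=\pm\frac{\sqrt{u\alpha}}k\,\mathsf T_k\big(\sqrt{u/\alpha}\big)(1-u)^h,$$

with the sign chosen so that $p'(0)=1$. We have $\mathsf T_k(t)=\pm\sin(k\arcsin t)$ on $[0,1]$, and $|\mathsf T_k(t)|\le(2t)^k\le e^{kt^2}$ for $t\ge1$. Therefore

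$$|p(u)|\le2\sqrt{u/(mk)}\ \text{ on }[0,1],\qquad|p(u)-u|\le Cmku^2\ \text{ for }u\le1/(mk). \tag{12}$$

Suppose that the symbol $x$ has probability $u$, and let $1\le j\le(k+1)/2$. An unbiased estimate of $u^j(1-u)^h$ is the probability that a random ordering of the batch starts with $j$ copies of $x$, followed by $h$ symbols other than $x$. If $x$ occurs $r$ times, this is at most

$$(r/m)^j2^{-(r-j)}\le(2j/m)^j\le\alpha^j.$$

The absolute coefficients of $\mathsf T_k$ sum to at most $3^k$. Hence there is a statistic with $\bar T(P')_x=\sqrt S\,p(P'(x))$ and $\|T\|\le S3^k$.

Write $P'(x)=(1-\gamma)P(x)+w_x$, where $\sum_xw_x=\gamma$. Use the second bound in (12) when $w_x\le1/(2mk)$, and the first otherwise. This gives

$$|p(P'(x))-P(x)|\le C\Big(\frac{mk}{S^2}+\frac\gamma S+\sqrt{\frac{w_x}{mk}}\Big).$$

So the squared bias is at most $C\big((mk/S)^2+\gamma^2+\gamma S/(mk)\big)$. Let $S$ be an even integer nearest to $c_1mk/\gamma$. Choosing first $c_1$ and then the upper bound on $\gamma$ small enough ensures $S\ge4mk$ and makes the squared bias at most $1/64$. Finally, $S3^k\le C^k$ because $k\ge\log(m/\gamma)$. ∎

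### The Gaussian rates

**Proof of the upper bound in Corollary 2:** Put $s=\lfloor4\gamma m\rfloor\le m/2$ and $K=\sqrt{sd}+Cs\sqrt{\log(1/\gamma)}$. Call a batch $x$ *stable* if $\|\sum_{i\in J}(x_i-\bar x)\|\le K$ whenever $|J|\le s$. If two stable batches agree outside such a set $J$, then

$$(m-|J|)(\bar x-\bar x')=\sum_{i\in J}(x_i-\bar x)-\sum_{i\in J}(x'_i-\bar x').$$

So their means differ by at most $4K/m$.

The statistic selects, measurably, a stable batch that differs from the observed one in at most $2\gamma m$ positions. It returns the mean of that batch, projected onto the ball of radius $C\sqrt d$. It returns zero if there is no such batch.

View the observed batch as a clean batch $x^\circ$ whose entries were replaced independently with probability $\gamma$. With probability at least $1-3e^{-c\gamma m}$, at most $2\gamma m$ entries were replaced, $\|\bar x^\circ\|\le3\sqrt d$, and $x^\circ$ is stable. Stability follows from Gaussian concentration and a union bound over at most $(em/s)^s$ sets. On this event the projection is inactive, and $\|T-\bar x^\circ\|\le4K/m$. Since $\mathbb E\bar x^\circ=\theta$, Cauchy–Schwarz on the complementary event bounds the bias by $4K/m+C\sqrt d\,e^{-c\gamma m/2}$. This has the claimed order. ∎

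**Proof of Proposition 2:** Set $\ell(\theta;x)=0$ if at least $3m/4$ of the vectors $x_i-\theta$ form a matrix of operator norm at most $\sqrt d+2\sqrt m$. Otherwise set $\ell(\theta;x)=1$.

Fix $\theta\ne\theta^*$ and put $\mu=\theta^*-\theta$. Let $\mathbf Z$ be the $m\times d$ matrix of clean noise, before any entries are replaced. For $m\ge C$, with probability at least $3/4$ there are at most $m/4$ outliers, $\|\mathbf Z\mu\|\le2\sqrt m\|\mu\|$, and

$$(\sqrt d-2\sqrt m)_+\le\|\mathbf Z^\top w\|\le\sqrt d+2\sqrt m\quad\text{for all unit }w\in\mathbb R^m.$$

The last display fails with probability at most $2e^{-m/2}$ by [7, Theorem II.13]. On this event, the clean rows show that $\ell(\theta^*;x)=0$.

Suppose that also $\ell(\theta;x)=0$. The witnessing set contains a set $J$ of at least $m/2$ clean rows. With $w=\mathbf 1_J/\sqrt{|J|}$,

$$(\sqrt d+2\sqrt m)^2\ge\big\|\mathbf Z^\top w+\sqrt{|J|}\,\mu\big\|^2\ge(\sqrt d-2\sqrt m)_+^2-4m\|\mu\|+\frac m2\|\mu\|^2.$$

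Thus $\|\mu\|^2\le16\sqrt{d/m}+8+8\|\mu\|$. This is impossible when $\|\mu\|\ge C(1+(d/m)^{1/4})$, so $\ell(\theta;x)=1$ on the event. ∎
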